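# STOCHASTIC PROGRAMS WITH FIXED RECOURSE: HOW MANY FEASIBILITY CUTS MUST BE KEPT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets (1974) proved his algorithm for finding a feasible point of a stochastic program finite by counting bases. The resulting bound is exponential in the number $r$ of columns of the recourse matrix. We determine, up to a constant factor, how many cuts must be stored to do essentially better. Suppose that each trial point is chosen from the knowledge of at most $cr^2$ earlier cuts and a finite-state memory. Then some program with one first-stage variable and (very long) rational data requires $2^{cr}$ iterations, whichever cuts are stored; here $c>0$ is an absolute constant. The example is prepared in §§3 and 4, and the bound is proved in §5. In §6 we show that, for a fixed number of first-stage variables, storing $2r^2+O(r)$ cuts permits termination in $O(r^3)$ iterations for all real data. Only iterations are counted, not the work of choosing trial points.

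## 1. Introduction

When a stochastic program lacks relatively complete recourse, the second stage imposes constraints on the first-stage decision. Algorithm 5.5 of Wets (1974), obtained with Walkup, generates them one at a time. It takes any point satisfying the relations found so far, and either accepts that point or adds a cut which excludes it. Propositions 5.6 and 5.15 of that paper prove termination by observing that only finitely many cuts exist. The choice of the trial point is left free, and every cut is kept.

One would hope that a good choice of trial points makes the bound polynomial. One would also expect that a cut implied by the others can be discarded without loss. We show that these two wishes are incompatible, even when the decision is a single number. In that case two cuts always determine the current interval. Nevertheless, any rule which consults at most $cr^2$ cuts and a finite-state memory needs exponentially many iterations on some program (Theorem 5.1). A rule which keeps about twice as many cuts as the recourse matrix has entries needs only polynomially many (Theorem 6.1). Redundant cuts carry information about cuts not yet generated, and no fixed number of bits can replace it.

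The cuts in question are those of Benders (1962) and Van Slyke and Wets (1969). Conditions under which cuts can be dropped without losing convergence go back to Topkis (1970) and Eaves and Zangwill (1971). The method of Vaidya (1996) keeps $O(n)$ cuts in dimension $n$. For exact solutions, the bounds for such methods depend on the length of the data or, as in Dadush, Végh and Zambelli (2022), on a condition number.

Negative results are known for particular methods. Kelley's method can be exponential in the dimension [Nesterov (2004), §3.3]. The ellipsoid method and logarithmic barrier methods admit no polynomial bound in the format of the problem alone [Traub and Woźniakowski (1982); Allamigeon et al. (2018)]. Closest in spirit to our result are the lower bounds for algorithms with limited memory of Marsden et al. (2022) and Blanchard (2024). They restrict the number of stored bits and require high dimension. Our bound holds in dimension one, allows any fixed number of bits besides the exactly stored cuts, and concerns the cuts of a small linear program.

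Two limitations should be noted. The example uses numbers with exponentially many digits, and more if the memory is large, so it does not conflict with bounds polynomial in the length of the data. Also, the lower bound does not cover rules which carry other exact real numbers from step to step, such as aggregated cuts or earlier trial points.

A reader willing to accept Theorems 3.5 and 4.4 may pass from §2 to §5. Section 6 depends only on §2.

## 2. Statement of the problem

Let $K_1=\{x\in R^n\mid Ax=b,\ x\ge0\}$, and let the stochastic constraints be $Tx+Wy=p(\xi)$, $y\ge 0$, where $W$ has $m$ rows and $r$ columns. Write $\operatorname{pos}W=\{Wy\mid y\ge0\}$. We call the program *standard* if it satisfies the hypotheses of Wets (1974), Prop. 5.15:

- $T$ is fixed and the weak covariance condition holds (bounded random elements suffice);
- $\operatorname{pos}W$ contains the nonnegative orthant, so that $m\le r$;
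- the closed convex hull of the support of $p$ has a componentwise least element $\alpha$.

A point $x\in K_1$ is then feasible exactly when $w(x)=0$, where

$$w(x)=\min\{es^++es^-\mid Wy+s^+-s^-=\alpha-Tx;\ \ y,s^+,s^-\ge0\}\tag{2.1}$$

and $e$ is a row of ones. If $\sigma$ is an optimal multiplier vector at $\bar x$, then

$$\sigma(\alpha-Tx)\le w(x)\quad\text{for all }x,\text{ with equality at }\bar x.\tag{2.2}$$

When $w(\bar x)>0$, the inequality $(\sigma T)x\ge\sigma\alpha$ is called a *cut*. It holds at every feasible point and fails at $\bar x$. To store it means to store the $n+1$ numbers $\sigma T,\sigma\alpha$ exactly.

**ALGORITHM 2.3.**

(i) At the start of iteration $i$ there is an ordered list of cuts, the *pool*. Initially it is empty.

(ii) If no point of $K_1$ satisfies the pool, stop: the program is infeasible. Otherwise select such a point $x^i$.

(iii) Solve (2.1) at $x^i$. If $w(x^i)=0$, stop: $x^i$ is feasible. Otherwise append the cut given by an optimal basis, delete any cuts which are not to be kept, and return to (i).

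Without deletion this is Wets's Algorithm 5.5 with his step (iii″). It then generates at most $\binom{r+2m}{m}\le8^r$ cuts.

**DEFINITION 2.4.** Let $K_1$ and $r$ be given. A *rule of capacity $\mu$* consists of a finite set $Z$ of states and a function which performs step (ii). The arguments of this function are $m$, the iteration number, a state, and a pool of at most $\mu$ cuts. After each iteration a new state is chosen and the pool is reduced to at most $\mu$ cuts.

The function is arbitrary, and need not be computable or measurable. In the lower bound, the new state and pool may be chosen with full knowledge of the program, and deleted cuts may be restored. In the upper bound there is only one state, and deletions are decided from the pool alone.

We say that a convex function has a *description of length $s$* if its epigraph is a coordinate projection of the solution set of a rational linear system with $s$ inequalities and any number of equations.

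**LEMMA 2.5.** *Let $f:R\to[0,\infty)$ have a description of length $s$, and let $r\ge3(s+1)$. Then $f$ is the function $w$ of a standard program with $n=1$, $K_1=[0,\infty)$, $m=s+1$, $r$ recourse columns, and rational $W,T,\alpha$.*

*Proof.* The epigraph has interior points, so the equations can be solved for auxiliary variables. Thus
$$f(x)=\min\{z_1\mid Bz\ge g+hx\},$$
where $B$ has $s$ rows. For every $x$ the dual optimum is attained at a vertex of one fixed polyhedron. Let the positive integer $P$ bound the coordinates of these vertices. Imposing the upper bound $P$ on the dual variables does not change the value. Hence
$$f(x)=\min_z\{z_1+P\,e(g+hx-Bz)_+\}.$$
We may replace $z_1$ by $(z_1)_+$: this cannot lower the minimum, and an optimal $z$ of the original program has $z_1=f(x)\ge0$. The result has the form
$$f(x)=\min_z\ e\,(Gz-\alpha+Tx)_+,$$
with $m=s+1$ rows. Let the columns of $G_0$ be a rational basis for the range of $G$, and put $W=(I,G_0,-G_0)$, padded with zero columns. Then (2.1) has the value $f(x)$. Finally, let the costs be fixed and let $p$ be uniform on $\alpha+[0,1]^m$. ∎

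## 3. Independent masks

In the example, the cuts close in on a hidden point $x^*$. Each cut is displaced by a quantity which we call its *mask*. We need exponentially many masks, any $cr^2$ of which can be varied independently. As in the secret sharing scheme of Shamir (1979), a small collection of cuts will then fail to locate $x^*$. The difficulty is to produce all the masks with only $O(r)$ inequalities.

**DEFINITION 3.1.** A *switching program of length $s$* computes, from $\beta\in\{0,1\}^k$, the numbers $v_i=\varphi_i\psi_i$ for $i=1,\dots,s$. Here $\varphi_i$ and $\psi_i$ are rational affine functions of $\beta,v_1,\dots,v_{i-1}$, and $\varphi_i\in\{0,1\}$ for every input. The output is a rational affine function of $\beta,v_1,\dots,v_s$. The program has *bound* $H\ge1$ if all coefficients and all values of the $\psi_i$ are at most $H$ in absolute value.

Linear operations are thus free, and a Boolean gate with two inputs costs one product. The next lemma is the usual linearization of such products [Glover (1975)], with an error estimate.

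**LEMMA 3.2.** *Let $F$ be computed by a switching program of length $s$ and bound $H$. There is a homogeneous rational linear system with $4s$ inequalities, in $(\tau,y,\eta)\in R\times R^k\times R$ and auxiliary variables, such that:*

(i) *$(\tau,\tau\beta,\tau F(\beta))$ extends to a solution for all $\tau\ge0$ and $\beta\in\{0,1\}^k$;*

(ii) *every solution satisfies $|\eta-\tau F(\beta)|\le\Lambda\|y-\tau\beta\|_1$ for all $\beta\in\{0,1\}^k$, where $\Lambda=H(1+H+H^2)^s$.*

*Proof.* In all the affine functions, replace $\beta$ by $y$ and multiply the constant term by $\tau$. Set $\eta$ equal to the output, and impose
$$|v_i|\le H\varphi_i,\qquad |v_i-\psi_i|\le H(\tau-\varphi_i).$$
Assertion (i) follows by substitution.

For (ii), fix $\beta$ and put $D_i=\|y-\tau\beta\|_1+\sum_{l\le i}|v_l-\tau v_l(\beta)|$. Both $|\varphi_i-\tau\varphi_i(\beta)|$ and $|\psi_i-\tau\psi_i(\beta)|$ are at most $HD_{i-1}$. Use the first constraint if $\varphi_i(\beta)=0$ and the second if $\varphi_i(\beta)=1$. In either case $|v_i-\tau v_i(\beta)|\le(H+H^2)D_{i-1}$. Hence $D_s\le(1+H+H^2)^sD_0$, and the error in the output is at most $HD_s$. ∎

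We use the following result of Spielman (1996). There are constants $\delta>0$ and $C$ such that for every $k$ there is a map $E:\{0,1\}^k\to\{0,1\}^\kappa$, $k\le\kappa\le Ck$, with two properties. It is computed by at most $Ck$ Boolean gates with two inputs, and distinct inputs have images differing in at least $\delta\kappa$ positions.

For a real array $G=(G_{sl})_{0\le l<s\le\kappa}$, define functions on $\{0,1\}^k$ by

$$u^G_0=1,\qquad u^G_s=E_s\sum_{l<s}G_{sl}u^G_l\quad(s=1,\dots,\kappa).\tag{3.3}$$

**LEMMA 3.4.** *Let $X\subset\{0,1\}^k$ be nonempty.*

(i) *If $|X|\le\delta\kappa$, then for some $G$ the restrictions of $u^G_0,\dots,u^G_\kappa$ to $X$ span all functions on $X$.*

(ii) *If $|X|\le\delta^3\kappa^2/16$, then for some $G$ their span contains the indicators of the cells of a partition of $X$ into sets of at most $\delta\kappa$ elements.*

*Proof.* Fix $\theta>0$. Say that position $s$ *divides* a set if each of the values $0$ and $1$ is taken by $E_s$ at least $\theta$ times on it. Begin with the single cell $X$ and examine $s=1,\dots,\kappa$ in order.

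If $s$ divides some current cell, choose one such cell and split it according to $E_s$. Choose the $G_{sl}$ so that $\sum_lG_{sl}u_l^G$ is, on $X$, the indicator of that cell. If $s$ divides no cell, put $G_{sl}=0$. By induction the indicators of all current cells lie in the span of the functions already defined, so the required coefficients exist.

Fewer than $|X|/\theta$ splits are made. If $s$ divides a final cell, then it divided the cell containing that one at time $s$, and so a split was made at time $s$. Therefore each final cell is divided by fewer than $|X|/\theta$ positions.

For (i) take $\theta=1$. A final cell with two elements would be divided by at least $\delta\kappa\ge|X|$ positions. Hence all final cells are singletons.

For (ii) take $\theta=\delta^2\kappa/8$. The hypothesis implies $\delta\kappa\ge1$, so consider a final cell with $N\ge2$ elements. Fewer than $\delta\kappa/2$ positions divide it, and each of these separates at most $N^2/4$ of its pairs. Every other position separates at most $\theta N$ pairs. Each pair is separated by at least $\delta\kappa$ positions, and there are at least $N^2/4$ pairs. Thus
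$$\delta\kappa N^2/4\le\delta\kappa N^2/8+\kappa\theta N,$$
which gives $N\le\delta\kappa$. ∎

**THEOREM 3.5.** *There are absolute constants $c_1,C_1>0$ such that for every $k$ there are an integer $d$ and rational row vectors $U_\lambda\in R^d$, $\lambda\in\{0,1\}^k$, with the following properties.*

(i) *Any family of at most $c_1k^2$ of the $U_\lambda$ is linearly independent.*

(ii) *For $M\in[0,1]^d$, the masks $a_\lambda=\frac32+U_\lambda M$ lie in $[1,2]$.*

(iii) *For rational $M\in[0,1]^d$, the function $\lambda\mapsto a_\lambda$ is computed by a switching program of length at most $C_1k$, with a bound independent of $M$.*

*Proof.* Put $c_1=\delta^3/16$ and let $0<|X|\le c_1k^2$. Choose $G'$ by Lemma 3.4(ii). For each cell of the resulting partition, Lemma 3.4(i) gives a $G$ such that the $u^G_s$ span all functions on that cell. This property follows from the nonvanishing of a minor, which is a polynomial in $G$. Hence a single $G$ serves for all cells. The products $u^G_su^{G'}_l$ then span all functions on $X$.

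This last property again follows from the nonvanishing of a polynomial, now in $(G,G')$. There are finitely many sets $X$, so one integer pair $(G,G')$ serves for all of them. Put $d=(\kappa+1)^2$ and
$$U_\lambda=\varepsilon_0\big(u^G_s(\lambda)\,u^{G'}_l(\lambda)\big)_{s,l},$$
with $\varepsilon_0>0$ rational and small enough for (ii). Then (i) holds.

For (iii), first compute $E(\lambda)$ and $u^{G'}(\lambda)$. The numbers $f_s=\sum_lM_{sl}u_l^{G'}$ cost nothing. Next compute
$$v_s=E_s\Big(f_s+\sum_{l>s}G_{ls}v_l\Big),\qquad s=\kappa,\dots,1.$$
Eliminating $u^G_\kappa,\dots,u^G_1$ in turn by means of (3.3) gives
$$\sum_sf_su^G_s=f_0+\sum_{l>0}G_{l0}v_l .$$
We have used at most $Ck+2\kappa$ products. All coefficients and values remain bounded as $M$ ranges over the cube. ∎

## 4. A short description of many cuts

Let $L=2^{k+1}$, let $a_0,\dots,a_{L-1}\in[1,2]$, and let $R\ge6$. Consider

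$$f(t)=\max_{0\le j<L}R^{-j}\big(t-a_jR^{-j}\big).\tag{4.1}$$

Lines $j$ and $j+1$ meet at the point $(t_j,h_j)$, where
$$t_j=R^{-j}\,\frac{a_j-a_{j+1}R^{-2}}{1-R^{-1}},\qquad h_j=R^{-2j-1}\,\frac{a_j-a_{j+1}R^{-1}}{1-R^{-1}}.$$
Consequently

$$R^{-j}<t_j<3R^{-j},\qquad \tfrac12\le R^{2j+1}h_j\le3.\tag{4.2}$$

The $t_j$ decrease with $j$, as do the slopes. Hence these points are exactly the corners of the graph of $f$, and line $j$ attains the maximum on $[t_j,t_{j-1}]$. Here $t_{-1}=+\infty$ and $t_{L-1}=-\infty$.

If all $a_j$ are equal, the lines are tangent to a parabola. A description of length $O(k)$ then comes from the folding construction of Ben-Tal and Nemirovski (2001); see also Kaibel and Pashkovich (2011). Masks destroy the symmetry on which folding depends. We shall use the slack in the folds to pay for the error in Lemma 3.2. Even and odd lines are treated separately. Colorings are used for a similar purpose by Kwan, Sauermann and Zhao (2022).

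For $i=1,\dots,k$ put $N_i=2^{i-1}$, and define linear maps of the plane by
$$F_i^0(u,v)=(R^{N_i}u,\,R^{-N_i}v),\qquad F_i^1(u,v)=F_i^0(v,u).$$
For $\beta\in\{0,1\}^i$ let $F_\beta=F_1^{\beta_1}\cdots F_i^{\beta_i}$. Define $\rho(\emptyset)=0$ and $\rho(\beta',\beta_i)=(-1)^{\beta_i}(N_i+\rho(\beta'))$. Induction shows that, for $i\ge1$, $\rho$ is a bijection from $\{0,1\}^i$ onto the odd integers of absolute value less than $2^i$. It also shows that, with $\rho=\rho(\beta)$,

$$F_\beta(u,v)=\begin{cases}(R^{\rho}u,\ R^{-\rho}v)&\text{if }\sum\beta_l\text{ is even},\\ (R^{-\rho}v,\ R^{\rho}u)&\text{if }\sum\beta_l\text{ is odd}.\end{cases}\tag{4.3}$$

In particular $N_i+\rho(\beta')\ge1$ for every $\beta'\in\{0,1\}^{i-1}$. We label the lines of (4.1) by the bijection
$$j(\beta,\pi)=\rho(\beta)+2^k-1+\pi,\qquad\beta\in\{0,1\}^k,\ \pi\in\{0,1\},$$
which does not depend on $R$. The parity of $j(\beta,\pi)$ is $\pi$.

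**THEOREM 4.4.** *Suppose that $(\beta,\pi)\mapsto a_{j(\beta,\pi)}$ is computed by a switching program of length $s$ and bound $H$. There is an $R_0$, depending only on $k,s,H$, such that for every integer $R\ge R_0$ the function $f$ has a description of length $O(k+s)$. The implied constant is absolute.*

*Proof.* Fix $\pi$. We construct a polyhedron $\Gamma_\pi$ in the $(t,h)$-plane which lies above every line of parity $\pi$ and contains every corner.

For $j=j(\beta,\pi)$, let $\gamma(\beta)$ be $(1,a_j)$ or $(a_j,1)$ according as $\sum\beta_l$ is even or odd. Put $j_0=2^k-1+\pi$ and $z_k=(R^{j_0}h,R^{-j_0})$. By (4.3), the point $(t,h)$ lies on or above line $j$ exactly when

$$t\le R^jh+a_jR^{-j}=\gamma(\beta)\cdot F_\beta z_k.\tag{4.5}$$

Each component $\gamma_\nu$, $\nu=1,2$, is computed by a switching program of length $O(k+s)$ whose bound depends only on $H$. Let $\Sigma_1,\Sigma_2$ be the systems given by Lemma 3.2, and let $\Lambda$ be a constant valid for both. Put $R_0=24\Lambda$.

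Let $\Gamma_\pi$ be the projection of the following system. The new variables are $z_0,\dots,z_{k-1}$ in the plane, vectors $y^1,y^2$, and scalars $g_i^0,g_i^1,\eta^1,\eta^2$. The indices range over $i\le k$, $\epsilon\in\{0,1\}$ and $\nu\in\{1,2\}$.

$$\begin{aligned}&F_i^\epsilon z_i-z_{i-1}=g_i^\epsilon\,(R^{N_i},-R^{-N_i}),\\&(z_{0\nu},y^\nu,\eta^\nu)\text{ extends to a solution of }\Sigma_\nu,\\&|y_i^\nu-\epsilon z_{0\nu}|\le6g_i^\epsilon,\\&t\le\eta^1+\eta^2.\end{aligned}\tag{4.6}$$

This system has $O(k+s)$ inequalities, and it implies $g_i^\epsilon\ge0$.

*Every point of $\Gamma_\pi$ satisfies (4.5).* Fix $\beta$, and put $g=\sum_ig_i^{\beta_i}$. Lemma 3.2(ii) gives
$$t\le\gamma(\beta)\cdot z_0+12\Lambda g.$$
By telescoping,
$$F_\beta z_k-z_0=\sum_ig_i^{\beta_i}\,F_{(\beta_1,\dots,\beta_{i-1})}(R^{N_i},-R^{-N_i}).$$
By (4.3), the vector multiplying $g_i^{\beta_i}$ has coordinates $R^q$ and $-R^{-q}$ in some order, with $q\ge1$. Its scalar product with $\gamma(\beta)\in[1,2]^2$ is at least $R-2/R\ge R/2$. Hence
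$$\gamma(\beta)\cdot F_\beta z_k\ \ge\ \gamma(\beta)\cdot z_0+Rg/2\ \ge\ t.$$

*Every corner belongs to $\Gamma_\pi$.* A corner $(t,h)$ lies on two consecutive lines, and one of them has an index $j=j(\beta,\pi)$. Set
$$z_{i-1}=F_i^{\beta_i}z_i,\qquad g_i^{\beta_i}=0,\qquad y^\nu=z_{0\nu}\beta,\qquad\eta^\nu=z_{0\nu}\gamma_\nu(\beta).$$
All constraints hold except possibly those involving $g_i^{1-\beta_i}$, which remains to be defined. The coordinates of $z_0$ are $R^jh$ and $R^{-j}$. By (4.2), they are positive and each is at most $3R$ times the other.

Write $z_i=(u,v)$ and suppose that $\beta_i=0$. The coordinates of $z_0$ are then $R^qu$ and $R^{-q}v$ for some $q\ge1$. It follows that $u\le3v/R\le v/2$, and that both coordinates of $z_0$ are at most $3v$. The equation for $\epsilon=1$ holds with $g_i^1=v-u\ge v/2$. Therefore
$$|y_i^\nu-z_{0\nu}|=z_{0\nu}\le3v\le6g_i^1.$$
If $\beta_i=1$, exchange the roles of $u$ and $v$.

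It remains to combine the two parities. Let $\Gamma=\Gamma_0\cap\Gamma_1$ and $\chi(u)=\max\{u,R^{1-L}u\}$. We claim that
$$f(t)=\min\{h+\chi(t-t')\mid(t',h)\in\Gamma\}.$$
The set $\Gamma$ lies above all the lines, and their slopes are between $R^{1-L}$ and $1$. So the right side is at least $f(t)$. Between the extreme corners, equality is attained at $t'=t$, because $\Gamma$ is convex and contains every corner. Beyond them it is attained at the nearer extreme corner. This formula is the required description. ∎

## 5. The lower bound

**THEOREM 5.1.** *There are absolute constants $c>0$ and $r_0$ with the following property. Let $r\ge r_0$, $n=1$ and $K_1=[0,\infty)$. For every rule of capacity $\mu\le cr^2$ there is a feasible standard program, with $r$ recourse columns and rational $W,T,\alpha$, on which Algorithm 2.3 takes at least $2^{cr}$ iterations. This holds for every choice of optimal multipliers, stored cuts and states.*

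*If the rule is drawn at random from rules of this capacity with a common state set, then there is one such program on which the conclusion holds with probability at least $\frac12$.*

*Proof.* Let $k=\lfloor r/C_2\rfloor$, where $C_2$ is a large absolute constant, and let $L=2^{k+1}$. A *label* is a pair $\lambda=(j,\epsilon)$ with $0\le j<L$ and $\epsilon=\pm1$. We call $j$ its *level*. Using $j(\beta,\pi)$, identify the labels with $\{0,1\}^{k+2}$, and take the vectors $U_\lambda$ of Theorem 3.5 for this set. If $c$ is small and $r_0$ is large, then $L\ge2^{cr}$ and any $\mu+2$ of these vectors are independent.

For $\omega=(x^*,M)$ in the box $Q=[2,3]\times[0,1]^d$, put

$$\ell_\lambda(x)=R^{-j}\big(\epsilon(x-x^*)-a_\lambda R^{-j}\big),\qquad w(x)=\max\{0,\ \max_\lambda\ell_\lambda(x)\}.\tag{5.2}$$

Apply Theorem 4.4 once for each sign. For rational $\omega$, and all integers $R$ beyond a bound independent of $\omega$, the function $w$ has a description of length $O(k)$. By adding trivial inequalities we make this length the same for all $\omega$. If $C_2$ is large, Lemma 2.5 realizes $w$ by a standard program with $r$ columns, and $m$ does not depend on $\omega$. The point $x^*$ is feasible.

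A *situation* consists of an iteration number $i<L$, a state, and an ordered list $J$ of at most $\mu$ labels. Let $X(\omega)$ be the point selected in that situation when the pool consists of the inequalities $\ell_\lambda\le0$, $\lambda\in J$. Let $j(J)$ be the highest level in $J$, with $j(\emptyset)=0$. To each situation we attach the following *exceptional* subsets of $Q$:

(a) the set where $|X(\omega)-x^*|\le3R^{-j(J)-1}$;

(b) for each pair of labels $(j,\epsilon)$, $(j+1,\epsilon)$, neither of them in $J$, the set where $\ell_{j,\epsilon}(X(\omega))=\ell_{j+1,\epsilon}(X(\omega))$.

The number of exceptional sets does not depend on $R$. We show that each of them is small.

By independence, we may prescribe rational values in $[-1,1]$ for $U_\lambda M'$ on any set of at most $\mu+2$ labels. There is a rational solution with $\|M'\|_\infty\le C_3$, where the integer $C_3\ge1$ depends only on $k$.

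For a set of type (a), take $\Delta=(R^{-j(J)},M')$, where
$$U_\lambda M'=-\epsilon R^{\,j-j(J)}\qquad\text{for all }\lambda=(j,\epsilon)\in J.$$
Moving $\omega$ in the direction $\Delta$ changes no $\ell_\lambda$ with $\lambda\in J$, and hence does not change $X(\omega)$. A step of $7\Delta/R$, however, moves $x^*$ by $7R^{-j(J)-1}$.

For a set of type (b), take $\Delta=(0,M')$, where $U_{j,\epsilon}M'=1$, and $U_\lambda M'=0$ for $\lambda\in J$ and for $\lambda=(j+1,\epsilon)$. Moving in this direction changes neither $X(\omega)$ nor $\ell_{j+1,\epsilon}$, but it adds a nonzero constant to $\ell_{j,\epsilon}$.

In both cases, no two points of the exceptional set differ by a nonzero integer multiple of $7\Delta/R$. Let $N$ be a common denominator of all the vectors $7\Delta/R$. Let $\Omega$ be the set of points of $Q$ on the grid of mesh $1/N$, and let $S$ be the part of $\Omega$ in one exceptional set. The translates
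$$S+7\nu\Delta/R,\qquad \nu=0,1,\dots,\lfloor R/7\rfloor,$$
are disjoint. They consist of grid points of the box obtained by enlarging $Q$ by $C_3$ on each side. Hence
$$|S|\le\frac7R\,(2C_3+1)^{d+1}\,|\Omega|.$$
Choose $R$ so large that the exceptional sets together contain at most half of $\Omega$.

Let $\omega\in\Omega$ lie in none of them. We prove by induction that each iteration $i\le L-1$ produces a cut $\ell_\lambda\le0$ of level at most $i$. The pool at iteration $i$ is given by a list $J$ with $j(J)\le i-1$. It is consistent, since $x^*$ satisfies it. By (a),
$$|x^i-x^*|>3R^{-i}.$$
One of the two functions of level $i$ is therefore positive at $x^i$, and the algorithm does not stop. By (4.2), the maximum in (5.2) is attained only at levels at most $i$.

Suppose that it were attained twice. The two labels would have the same sign and consecutive levels. Neither could belong to $J$, because $x^i$ satisfies the pool. This is excluded by (b). Thus $w$ is differentiable at $x^i$, and (2.2) forces $\sigma(\alpha-Tx)=\ell_\lambda(x)$ for every optimal $\sigma$, where $\lambda$ is the maximizing label. This completes the induction, and the algorithm takes at least $L$ iterations.

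The choices of $R$ and $\Omega$ depend only on $r$ and the number of states. For every rule, at least half of $\Omega$ has the asserted property. Averaging over $\Omega$ gives the statement about random rules. ∎

The theorem also applies to the algorithm in its original form, in which nothing is deleted.

**COROLLARY 5.3.** *Suppose that all cuts are kept, but that the trial point depends only on the iteration number and on the set which the current relations define. Then, for large $r$, some standard program with $n=1$ and $r$ recourse columns requires $2^{cr}$ iterations.*

*Proof.* That set is an interval, determined by $K_1$ and at most two cuts. The same trial points are therefore selected by a rule of capacity two. ∎

This covers the minimization of the first-stage cost over the current relations, as well as any center determined by the current interval.

Wets's Proposition 5.6 concerns another version of the algorithm. There $T$ may be random, and the support of $(p,T)$ is represented by a polyhedron $\Sigma$. The polar matrix $W^*$, for which $\operatorname{pos}W=\{t\mid W^*t\le0\}$, is assumed known. His step (iii′) minimizes $W_l^*(Tx^i-p)$ over $\Sigma$ for each row $W_l^*$. If a minimum is negative, it adds the cut $(W_l^*T)x\ge W^*_lp$ given by a minimizer.

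**COROLLARY 5.4.** *The iteration bounds of Theorem 5.1 and Corollary 5.3 also hold for step (iii′), on programs with $n=1$ in which $W^*$ has one row and $\Sigma$ is a polytope given by $O(r)$ linear relations in $O(r)$ variables.*

*Proof.* Start from the data $(W,T,\alpha)$ above. The dual feasible set of (2.1) is $S=\{\sigma\mid\sigma W\le0,\ -e\le\sigma\le e\}$. Form a program with $m+1$ rows whose recourse cone is the half-space with polar matrix $(-1,0,\dots,0)$. Let its random data be uniform on the polytope of pairs
$$p'=(-\sigma\alpha,\ \sigma)^{\mathsf T},\qquad T'=(-\sigma T,\ 0)^{\mathsf T},\qquad\sigma\in S.$$
Step (iii′) maximizes $\sigma(\alpha-Tx^i)$ over $S$ and adds $(\sigma T)x\ge\sigma\alpha$. This is a cut obtained from an optimal multiplier of (2.1), which is all that the preceding proofs require. ∎

## 6. Finding a feasible solution with a quadratic pool

We now show that the order $r^2$ in Theorem 5.1 cannot be raised. The rule below keeps a cut permanently only when earlier permanent cuts did not make it predictable. The weighting is in the spirit of the halving algorithm [Littlestone (1988)]. For centerpoints as trial points, see Basu and Oertel (2017).

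Two classical facts are needed.

- *Bézout's inequality* [Heintz (1983)]. Let $V\subset\mathbb C^D$ be an irreducible variety, and let $g$ be a polynomial of degree at most $m$ which does not vanish identically on $V$. The irreducible components of $V\cap\{g=0\}$, if any, have dimension $\dim V-1$, and their degrees sum to at most $m\deg V$.
- *The centerpoint theorem* [Rado (1946)]. Every nonempty finite set $X\subset R^n$ has a point in its convex hull such that each closed half-space containing that point contains at least $|X|/(n+1)$ points of $X$.

**THEOREM 6.1.** *Put*
$$D=m(r+n+1),\qquad B=\binom{r+2m}{m},\qquad \tau=1+n(n+1)\ln(4mB^2+2D+n).$$
*There is a rule with one state, which stores at most $2D+\tau$ cuts and decides its deletions from the pool alone, under which Algorithm 2.3 terminates on every standard program after at most $(2D+1)\tau$ trial points. For fixed $n$, it stores at most $2r^2+O(r)$ cuts and takes $O(r^3)$ iterations.*

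*Proof.* Regard $\omega=(W,T,\alpha)$ as a point of $\mathbb C^D$. For each of the $B$ choices $J$ of $m$ columns of $(W,I,-I)$, let $W_J$ be the corresponding submatrix and $e_J$ its row of costs in (2.1). The map
$$P_J(\omega)=e_J\operatorname{adj}(W_J)\,(T,\alpha)\in\mathbb C^{n+1}$$
is polynomial of degree at most $m$. Every cut is a nonzero vector proportional to some $P_J(\omega)\neq0$. Thus it spans a line in $\mathbb C^{n+1}$.

Say that an irreducible variety $V$ *predicts* a line $\ell$ if $\{0\}\ne P_J(V)\subset\ell$ for some $J$. Each variety predicts at most $B$ lines.

Suppose that $V$ does not predict $\ell$. For each $J$ with $P_J(V)\ne\{0\}$ choose, by a fixed convention, a linear form $\varphi$ vanishing on $\ell$ such that $\varphi\circ P_J$ does not vanish identically on $V$. The components of the sets $V\cap\{\varphi\circ P_J=0\}$ are the *successors* of $V$ with respect to $\ell$. If $\omega\in V$ and $\ell$ is spanned by a cut of the program $\omega$, then $\omega$ lies in a successor.

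Put $G=2mB$, and give $V$ the weight $G^{2\dim V}\deg V$. By Bézout's inequality, its successors together have at most $1/(2G)$ of its weight.

We maintain a list $\mathcal V$ of varieties, initially consisting of $\mathbb C^D$ alone. A line is *expected* if the members of $\mathcal V$ which predict it carry more than $1/(2G)$ of the total weight. There are at most $2GB=4mB^2$ expected lines. A new cut is handled as follows.

- If its line is expected, append it to the pool as a *temporary* cut and leave $\mathcal V$ unchanged.
- Otherwise append it as a *permanent* cut and delete all temporary cuts. Replace each member of $\mathcal V$ which does not predict its line by that member's successors.

The pool always consists of the permanent cuts followed by the temporary ones. Reading it in order recovers both $\mathcal V$ and the status of each cut, so no further memory is needed.

Some member of $\mathcal V$ always contains $\omega$, so the total weight is at least $1$. It starts at $G^{2D}$. Each permanent cut multiplies it by at most $1/(2G)+1/(2G)=1/G$. There are therefore at most $2D$ permanent cuts, and they divide the run into at most $2D+1$ phases.

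It remains to select the trial points within a phase. Consider the hyperplanes of $R^n$ given by the real expected lines, by the permanent cuts, and by the equations $x_l=0$. Let $Y$ be the set of points which are the unique solution of $Ax=b$ together with some of these hyperplanes. This set is fixed throughout the phase, and
$$|Y|\le(4mB^2+2D+n)^n.$$
Let $X$ be the part of $Y$ lying in the current polyhedron. If that polyhedron is nonempty, it has a vertex, since it lies in the nonnegative orthant. This vertex belongs to $X$.

Take a centerpoint of $X$ as the trial point. It lies in the current polyhedron, as step (ii) requires. A cut which excludes it also excludes at least $|X|/(n+1)$ points of $X$. If $t$ trial points are selected in the phase, it follows that
$$\Big(\frac n{n+1}\Big)^{t-1}|Y|\ge1,$$
and hence $t\le\tau$. This bounds both the number of temporary cuts and the length of each phase.

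Finally, $m\le r$ and $B\le8^r$. For fixed $n$ we therefore have $D\le r^2+O(r)$ and $\tau=O(r)$. ∎

The rule just described is not proposed for computation. Its purpose is to locate the threshold. For $n=1$, keeping the tightest cut on each side already gives termination within $8^r+1$ iterations. Thus, for large $r$, the best worst-case number of iterations is $2^{\Theta(r)}$ for every capacity from $2$ to $cr^2$. It is polynomial once the capacity reaches $2r^2+O(r)$.
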